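# Continuous knapsack sets with large random data need exponentially many split branches

Claude

*Autonomous unpublished manuscript*

**Abstract**

The continuous knapsack set has one inequality constraint, $n$ non-negative integer variables and $m$ bounded continuous variables. We ask how complicated a facet can be when all continuous variables have coefficient 1. Fix $n$ and $m$, draw the capacities and bounds uniformly from $\{1,\dots,T\}$ and the right-hand side from $\{1,\dots,B\}$, and let $T$ and $B/T$ tend to infinity. For $n\ge2$, any given empty lattice $n$-simplex is, with probability tending to one, equivalent to the convex hull of the integer parts of the tight points of such a facet. For $n\ge3$, with probability tending to one, some such facet cannot be derived in finitely many rounds from $(n-1)$-dimensional lattice cuts, $n$-term disjunctions covering $\mathbb Z^n$, and $t$-branch split cuts with $t\le 2^{n/4}/n$, even when these are used together. A single disjunction with $n+1$ terms yields the same facet.

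## 1 Introduction

We consider the continuous knapsack set $S=S_{LP}\cap(\mathbb R^m\times\mathbb Z^n)$, where

$$S_{LP}=\{(x,y)\in\mathbb R^m\times\mathbb R^n:\ ex+cy\ge b,\ 0\le x\le u,\ y\ge0\}.$$

Here $m\ge1$, $e$ is the vector of ones, and $u,c,b$ are positive and rational.

Dash, Günlük and Wolsey [8] count the distinct non-zero entries of $\alpha$ in a facet-defining inequality $\alpha x+\gamma y\ge\beta$. They bound this number by $2^n-n$. To do so, they use the $y$-parts of the tight points to build an *empty* lattice polytope, that is, one whose only integer points are its vertices [8, Lemma 2.8]. They also show that facets of a $t$-term disjunctive relaxation have at most $2(t-1)$ distinct non-zero entries [8, Theorem 2.11].

We ask the converse questions for facets with just one such entry. Call a facet a *unit facet* if $\alpha=e$. Its *tight polytope* is the convex hull of the $y$-parts of the points of $S$ that lie on it. **Which polytopes do unit facets carry, and which disjunctions does it take to derive them?**

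We study these questions for typical data. Fix $n$ and $m$. Choose all $c_j$ and $u_i$ uniformly from $\{1,\dots,T\}$ and $b$ uniformly from $\{1,\dots,B\}$, independently. A property holds for *almost every* $S$ if its probability tends to 1 as $T\to\infty$ and $B/T\to\infty$.

In Section 2 we show that, for $n\ge2$, each empty $n$-simplex is the tight polytope of a unit facet of almost every $S$, up to unimodular equivalence. The same holds for a larger class of simplices, which we call lattice joins. In Section 3 we construct a lattice join whose interior is very hard to remove by disjunctions.

To describe the consequence, call $\{y:0<\pi(y)<1\}$ a *split* if $\pi$ is an affine function that is integral on $\mathbb Z^n$. Let $\mathcal D_n$ consist of the following sets $D\supseteq\mathbb Z^n$:

- **(a)** the sets $\{y:\Pi y\in\mathbb Z^{n-1}\}$, where $\Pi$ is an integral $(n-1)\times n$ matrix;
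- **(b)** the unions of at most $n$ polyhedra that together cover $\mathbb Z^n$;
- **(c)** the complements of unions of $t\le2^{n/4}/n$ splits.

These generate $(n-1)$-dimensional lattice cuts, $n$-term disjunctive cuts and $t$-branch split cuts, respectively. The cuts from (a) include all $(n-1)$-branch split cuts. Applying all of them in rounds gives

$$P^0=S_{LP},\qquad P^{k+1}=\bigcap_{D\in\mathcal D_n}\overline{\operatorname{conv}}\big(P^k\cap(\mathbb R^m\times D)\big).\tag{1}$$

Our main result, Theorem 4.3, states that for $n\ge3$ almost every $S$ has a unit facet whose inequality is valid for no $P^k$. The numbers in (a) and (b) cannot be increased for this facet: $n$ integrality conditions give it at once, and so does a disjunction with $n+1$ terms. Section 5 gives a numerical example with $n=3$.

### 1.1 Related Literature

Cook, Kannan and Schrijver [3] found a mixed-integer set of infinite split rank. Li and Richard [15] introduced $t$-branch split cuts, and Dash and Günlük [6] proved their conjecture that $n-1$ branches need not give finite rank. Dash, Günlük and Morán [7] obtained the corresponding result for $(n-1)$-dimensional lattice cuts. These examples are specially built, and their continuous variable occurs in several constraints. Our sets have one constraint and random data, and the number of branches is exponential.

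Dash, Dobbs, Günlük, Nowicki and Świrszcz [5] showed that some number of branches depending only on $n$ gives every facet in *one* round, and that this number must grow exponentially. We take from them the idea of counting the splits needed to cover a lattice-free set. Here that set must be a simplex with integral vertices and with its other integer points in prescribed faces.

Finite rank has been characterized in terms of tight points by Dey and Louveaux [11], Basu, Cornuéjols and Margot [1], and Del Pia [10]. Lemma 4.2 is a version of the height argument used in this line of work since [3]. The pure integer case is quite different: there the split rank is polynomial in the input length for fixed $n$, as shown by Bhardwaj and Narayanan [2].

Our use of diagonal flows on the space of lattices follows Dani [9] and the work of Kontsevich and Suhov [14] on faces of Klein polyhedra. Marklof [16] applied such flows to random knapsack data in his study of Frobenius numbers. For $n=3$ our simplex is the pyramid $V$ in Karpenkov's classification of completely empty pyramids [13].

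## 2 Tight polytopes of unit facets

Throughout, $U=\sum_iu_i$ and $\tau(y)=b-cy$. Simplices are closed and full-dimensional. A *unimodular map* is an affine map of $\mathbb R^n$ that maps $\mathbb Z^n$ onto itself. Two sets are *equivalent* if a unimodular map carries one onto the other.

A simplex with integral vertices is a *lattice join* if its vertices can be partitioned into non-empty sets $V^+$ and $V^-$ so that each of its integer points lies in $\operatorname{conv}V^+$ or in $\operatorname{conv}V^-$. Every empty simplex is a lattice join.

In this section we fix $n\ge2$ and a lattice join $\Delta\subset\mathbb R^n$. Its vertices are $v_0,\dots,v_n$, with $v_0\in V^+$ and $v_n\in V^-$, and its barycentric coordinates are $\lambda_0,\dots,\lambda_n$.

### 2.1 An open condition that produces a facet

For an affine map $\Phi=(\varphi_1,\dots,\varphi_n):\mathbb R^n\to\mathbb R^n$, put

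$$g_\Phi=\sum_{v_j\in V^+}\varphi_n(v_j)\lambda_j,\qquad h_\Phi=g_\Phi-\varphi_n=-\sum_{v_j\in V^-}\varphi_n(v_j)\lambda_j.$$

We call $\Phi$ *good* if the following conditions hold.

- **(G1)** The functions $\varphi_1,\dots,\varphi_{n-1}$ are positive on $\Delta$.
- **(G2)** The function $\varphi_n$ is positive on $V^+$ and negative on $V^-$.
- **(G3)** Every integer point at which $\varphi_1,\dots,\varphi_{n-1},g_\Phi,h_\Phi$ are all non-negative lies in $\Delta$.

Let $\mathcal G$ be the interior of the set of good maps. It is invariant under multiplying the components of $\Phi$ by positive numbers.

**Lemma 2.1.** *The set $\mathcal G$ is non-empty.*

*Proof.* The function $\min_j\lambda_j$ is negative outside $\Delta$ and decreases linearly in every direction. Hence there is an $\epsilon>0$ such that

$$\min_j\lambda_j(z)\le-\epsilon(1+\|z\|)\qquad\text{for all }z\in\mathbb Z^n\setminus\Delta.$$

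For $\Phi^0=(\lambda_1,\dots,\lambda_{n-1},\lambda_0-\lambda_n)$, the $n+1$ functions in (G3) are exactly the barycentric coordinates. Their coefficients depend continuously on $\Phi$, so (G3) holds in a neighborhood of $\Phi^0$. For small $\delta>0$, this neighborhood contains the map given by

$$\varphi_j=\lambda_j+\delta\quad(j<n),\qquad \varphi_n=\lambda_0-\lambda_n+\delta\sum_{v_j\in V^+}\lambda_j-\delta\sum_{v_j\in V^-}\lambda_j.$$

This map satisfies (G1) and (G2), which are open conditions. ∎

For $\theta\in\mathbb R^{n-1}$ and $f\in\mathbb R$, define

$$\Psi_{\theta,f}(y)=\Big(y_1,\dots,y_{n-1},\ f-\sum_{j<n}\theta_jy_j-y_n\Big).$$

The parameters associated with $S$ are $\theta_j=c_j/c_n$ and $f=b/c_n$. For these, the last component is $\tau/c_n$.

**Lemma 2.2.** *Let $\theta,f$ be associated with $S$, and let $A$ be a unimodular map such that $\Phi=\Psi_{\theta,f}\circ A$ is good. Suppose that $y_n\ge0$ and $\tau(y)<U$ on $Y=A(\Delta)$. Put $g=c_n\,g_\Phi\circ A^{-1}$ and $h=g-\tau$. Then:*

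*(i) $Y\subset\mathbb R^n_+$, and $g,h>0$ on $\operatorname{int}Y$. At each vertex of $Y$ we have $\min\{g,h\}=0$ and $g<U$.*

*(ii) The inequality $ex\ge g(y)$ defines a facet of $\operatorname{conv}(S)$ with tight polytope $Y$.*

*(iii) This inequality is a disjunctive cut for a disjunction with $n+1$ terms covering $\mathbb Z^n$.*

*Proof.* (i) We have $h=c_n\,h_\Phi\circ A^{-1}$, and $g=\max\{0,\tau\}$ at the vertices of $Y$. The claims follow from (G1), (G2) and the assumptions.

(ii) Let $(x,y)\in S$, so that $ex\ge\max\{0,\tau(y)\}$. Suppose that $ex\le g(y)$. Then $g(y)\ge0$ and $h(y)\ge0$, and (G3) gives $y\in Y$. Since $\Delta$ is a lattice join, $g(y)=0$ or $h(y)=0$. In either case $g(y)\le ex$. Thus the inequality is valid, and all its tight points have $y\in Y$.

Each vertex $y$ of $Y$ gives a tight point of $S$ with $x=(g(y)/U)u$, so the tight polytope is $Y$. At $y=Av_0$ this $x$ lies strictly between its bounds. Perturbing it while keeping $ex$ fixed gives $m-1$ further tight points. Altogether we have $m+n$ affinely independent tight points. As $\operatorname{conv}(S)$ is full-dimensional, the inequality defines a facet.

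(iii) Take the terms $y_j\le-1$ for $j<n$, together with $g(y)\le0$ and $h(y)\le0$. They cover $\mathbb Z^n$ by (G3) and the definition of a lattice join. The first $n-1$ terms miss $S_{LP}$. On the last two, the inequality follows from $ex\ge0$ and from $ex\ge\tau(y)$, respectively. ∎

### 2.2 Almost all data satisfy the condition

The lattices of determinant one in $\mathbb R^n$ form the space $SL_n(\mathbb R)/SL_n(\mathbb Z)$, which carries an invariant probability measure of full support. Moore's theorem [18] states that every unbounded one-parameter subgroup of $SL_n(\mathbb R)$ acts ergodically on this space. We apply it to

$$a_s=\operatorname{diag}(s^{-1},\dots,s^{-1},s^{n-1}),\qquad s>0.$$

Let $L_\theta$ be the linear part of $\Psi_{\theta,f}$. The next lemma is a standard consequence of Moore's theorem.

**Lemma 2.3.** *For Lebesgue almost all $\theta$, every lattice of determinant one is a limit point of $a_sL_\theta\mathbb Z^n$ as $s\to\infty$.*

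*Proof.* By Moore's theorem and the ergodic theorem, the orbit $a_sG\mathbb Z^n$ has this property for almost all $G\in SL_n(\mathbb R)$. A matrix with $G_{nn}\ne0$ factors uniquely as

$$G=HW_\theta,\qquad H=\begin{pmatrix}H'&w\\0&G_{nn}\end{pmatrix},\qquad W_\theta=\begin{pmatrix}I&0\\-\theta&1\end{pmatrix},$$

and $(H,\theta)$ are smooth coordinates on these matrices. As $W_\theta\mathbb Z^n=L_\theta\mathbb Z^n$, we have

$$a_sG\mathbb Z^n=(a_sHa_s^{-1})\,a_sL_\theta\mathbb Z^n.$$

Conjugation by $a_s$ only replaces $w$ by $s^{-n}w$, so $a_sHa_s^{-1}$ converges in $SL_n(\mathbb R)$. The property therefore passes from $G$ to $L_\theta$, and Fubini's theorem completes the proof. ∎

For $\eta>0$, let $\Omega_\eta$ be the set of $(\theta,f)$ for which some unimodular map $A$ satisfies

$$\Phi=\Psi_{\theta,f}\circ A\in\mathcal G\qquad\text{and}\qquad\varphi_n<\eta\ \text{ on }\Delta.\tag{2}$$

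This set is open.

**Lemma 2.4.** *The complement of $\Omega_\eta$ has Lebesgue measure zero.*

*Proof.* Let $\bar e_n$ be the last unit vector. Since $\mathcal G$ is open, non-empty and invariant under scaling, it contains a map $z\mapsto L(z+q)$ such that $|\det L|=1$ and the coordinates of $\omega=L^{-1}\bar e_n$ are linearly independent over $\mathbb Q$. Choose $\epsilon>0$ such that $\mathcal G$ contains $z\mapsto L'(z+q')$ whenever $\|L'-L\|<\epsilon$ and $\|q'-q\|<3\epsilon$. By Kronecker's theorem, there is an $\ell>0$ such that the segment $[0,\ell]\omega$ is $\epsilon$-dense modulo $\mathbb Z^n$.

Fix $\theta$ as in Lemma 2.3. There are $s_k\to\infty$ and $A_k\in GL_n(\mathbb Z)$ with $L_k:=a_{s_k}L_\theta A_k\to L$. Put $R_k=s_k^{n-1}$ and $\omega_k=L_k^{-1}\bar e_n$, so that $\omega_k\to\omega$. For $p\in\mathbb Z^n$,

$$a_{s_k}\Psi_{\theta,f}\big(A_k(z+p)\big)=L_k(z+p+R_kf\omega_k).\tag{3}$$

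Suppose that $k$ is large and that $R_kf\omega_k$ is at distance less than $3\epsilon$ from $q$ modulo $\mathbb Z^n$. For a suitable $p$, the map (3) then belongs to $\mathcal G$ and is bounded on $\Delta$ by a constant independent of $k$ and $f$. Undoing the scaling $a_{s_k}$ keeps the map in $\mathcal G$ and divides its last component by $R_k$. Hence $(\theta,f)\in\Omega_\eta$.

For large $k$, every translate of $[0,\ell]\omega_k$ is $2\epsilon$-dense modulo $\mathbb Z^n$. Given any $f_0$, there is therefore an $f_1\in[f_0,f_0+\ell/R_k]$ with $R_kf_1\omega_k$ within $2\epsilon$ of $q$ modulo $\mathbb Z^n$. Then $(\theta,f)\in\Omega_\eta$ whenever

$$|f-f_1|<\frac{\epsilon}{R_k\|\omega_k\|}.$$

Thus arbitrarily small intervals around $f_0$ contain a fixed positive proportion of such $f$. The set $\{f:(\theta,f)\notin\Omega_\eta\}$ has no Lebesgue density point, so it is null. Fubini's theorem gives the result. ∎

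**Theorem 2.5.** *Fix $n\ge2$, $m\ge1$ and a lattice join $\Delta\subset\mathbb R^n$. For almost every $S$, some unimodular map satisfies the hypotheses of Lemma 2.2. In particular, almost every $S$ has a unit facet whose tight polytope is equivalent to $\Delta$.*

*Proof.* Fix $\eta\in(0,1)$. Define $\Omega_{\eta,N}$ by adding to (2) the requirement that $\varphi_1,\dots,\varphi_{n-1}<N$ on $\Delta$. These sets are open and increase to $\Omega_\eta$ as $N\to\infty$. They are invariant under $f\mapsto f\pm1$, because $A$ can be replaced by $A\pm\bar e_n$.

Given $c$, the residue of $b$ modulo $c_n$ is within $T/B$ of uniform in total variation. It follows that $(\theta,f\bmod1)$ converges in distribution to

$$(\xi_1/\xi_n,\dots,\xi_{n-1}/\xi_n,\ \xi_0),$$

where the $\xi_j$ are independent and uniform on $[0,1]$. This limit has a density. By Lemma 2.4, it gives some $\Omega_{\eta,N}$ probability greater than $1-\eta$. As that set is open, eventually $\Pr[(\theta,f)\in\Omega_{\eta,N}]>1-\eta$.

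Moreover, $\Pr[U\ge\eta T]\ge1-\eta$ and $\Pr[b\ge(nN+1)T]\to1$. When these three events occur, every $y\in A(\Delta)$ satisfies $\tau(y)<\eta T\le U$ and

$$c_ny_n=b-\tau(y)-\sum_{j<n}c_jy_j\ge b-T-(n-1)NT\ge0.$$

So Lemma 2.2 applies with probability at least $1-2\eta-o(1)$, and $\eta$ was arbitrary. ∎

In particular, for $m=1$, every empty $n$-simplex arises as the polytope of [8, Lemma 2.8].

## 3 A lattice join that is hard to cover

Call a simplex $C\subset\mathbb R^d$ *blocked* if $\mathbb Z^d+\mathbb Rv$ meets $\operatorname{int}C$ for every non-zero $v\in\mathbb R^d$. The *covering radius* $\mu(C)$ is the infimum of the $\rho>0$ such that every translate of $\rho C$ contains an integer point. If $\mu(C)<N$, then every translate of $N\operatorname{int}C$ contains an integer point.

### 3.1 From fractional simplices to lattice joins

We first show how to clear the denominators of a simplex using few additional dimensions.

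**Lemma 3.1.** *Let $C\subset\mathbb R^d$ be a blocked simplex without integer points, and let $N\ge2$ be an integer with $\mu(C)<N$. Then*

$$C'=\operatorname{conv}\Big(\big(NC\times\{\tfrac1N-1\}\big)\cup\{(0,\tfrac1N)\}\Big)\subset\mathbb R^{d+1}$$

*is a blocked simplex without integer points. Furthermore, $\mu(C')<2$ and $\operatorname{int}C\times\{0\}\subset\operatorname{int}C'$.*

*Proof.* The horizontal section of $C'$ at distance $s\in[0,1]$ below the apex is $sNC$. The only integer height in $C'$ is 0, where the section is $C$. This proves the last inclusion and shows that $C'$ has no integer point.

For horizontal directions, $C'$ is blocked because $C$ is. For a direction $(v,1)$, choose $z\in\mathbb Z^d$ with $z+(\frac1N-1)v\in N\operatorname{int}C$. The line through $(z,0)$ in this direction crosses the relative interior of the base transversally, and so enters $\operatorname{int}C'$.

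Finally, take $\mu(C)<\rho<N$. Any translate of $(1+\rho/N)C'$ has a section at an integer height whose distance $s$ from the apex is at least $\rho/N$. This section is a translate of $sNC$, so it contains an integer point. Hence $\mu(C')\le1+\rho/N<2$. ∎

**Lemma 3.2.** *Let $k\ge1$ be an integer. Let $C\subset\mathbb R^d$ be a blocked simplex without integer points, with vertices in $2^{-k}\mathbb Z^d$ and $\mu(C)<2^{\lceil k/2\rceil}$. For every $n\ge d+\lceil\log_2k\rceil+1$, there is a blocked lattice join $\Delta\subset\mathbb R^n$ with $\operatorname{int}C\times\{0\}\subset\operatorname{int}\Delta$.*

*Proof.* Lemma 3.1 with $N=2^{\lceil k/2\rceil}$ gives a simplex in $\mathbb R^{d+1}$ that satisfies the same hypotheses with $\lceil k/2\rceil$ in place of $k$. After $n-1-d$ such steps we have $k=1$. The resulting simplex $\hat C\subset\mathbb R^{n-1}$ is blocked, has half-integral vertices and no integer points, and satisfies $\mu(\hat C)<2$. Let

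$$\Delta=\operatorname{conv}\big((2\hat C\times\{-1\})\cup\{(0,1)\}\big).$$

Its vertices are integral, and its section at height 0 is $\hat C$. Each of its integer points is therefore the apex or lies in the base, so $\Delta$ is a lattice join. It is blocked by the argument of Lemma 3.1, using $\hat C$ for horizontal directions and the base $2\hat C$ for the others. ∎

### 3.2 Two starting simplices

Small dimensions are handled by the middle section of Karpenkov's pyramid $V$.

**Lemma 3.3.** *The triangle $C=\frac12\operatorname{conv}\{(-2,1),(-1,-1),(1,2)\}$ is blocked, has no integer points, and satisfies $\mu(C)<2$.*

*Proof.* Its sections at integer heights are $[-\frac34,-\frac16]\times\{0\}$ and the point $(\frac12,1)$. Neither contains an integer point.

The edge vectors of $2C$ are $(1,-2)$, $(2,3)$ and $(3,1)$. Suppose that an integral vector $(p,q)$ has product at most 2 in absolute value with each of them. Then

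$$7p=(p-2q)+2(3p+q),\qquad 7q=(2p+3q)-2(p-2q)$$

force $p=q=0$. Thus every non-zero integral linear function has range at least $3/2$ on $C$, and takes an integer value on $\operatorname{int}C$. Applying this to a primitive normal shows that $\mathbb Z^2+\mathbb Rv$ meets $\operatorname{int}C$ for each rational direction $v$. For irrational directions, $\mathbb Z^2+\mathbb Rv$ is dense.

The triangle $2C$ is described by $2z_1+z_2\ge-3$, $3z_1-2z_2\le-1$ and $-z_1+3z_2\le5$. Its interior contains the unit square $[-\frac75,-\frac25]\times[0,1]$, so $\mu(C)<2$. ∎

The second simplex encodes a parity contradiction. Certain half-integral variables are forced to equal products of integers, while their sum must be fractional.

**Lemma 3.4.** *For every integer $r\ge1$ there is a blocked simplex $K\subset\mathbb R^{4r}$ without integer points, with vertices in $2^{-(r+4)}\mathbb Z^{4r}$ and $\mu(K)\le4$. Its interior contains a finite set $X$ that cannot be covered by $2^{r-1}$ splits.*

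*Proof.* Let $M=2^r$. We use variables $z,p,q,w\in\mathbb R^r$, and take as the standard coordinates of $\mathbb R^{4r}$ the quantities

$$z,\quad p,\quad q,\quad 2w_1,\dots,2w_{r-1},\quad \sum_iw_i-\tfrac12.\tag{4}$$

The integer points are thus those with $z,p,q\in\mathbb Z^r$, $w\in\frac12\mathbb Z^r$ and $\sum_iw_i\in\frac12+\mathbb Z$. For $i=1,\dots,r$, put

$$\sigma_{i1}=w_i,\quad \sigma_{i2}=Mz_i-w_i,\quad \sigma_{i3}=p_i-w_i,\quad \sigma_{i4}=w_i-p_i+M(1-z_i)+2Mq_i.$$

For $q_i=0$ these are the slacks of McCormick's inequalities [17] for $w_i=z_ip_i$. Also put $\sigma_0=2M(1-\sum_iq_i)-\frac12$. Let $K$ be the set on which all $4r+1$ functions $\sigma$ are at least $-\frac38$.

*Vertices.* The $\sigma_{ij}$ are affine coordinates, with inverse

$$w_i=\sigma_{i1},\quad z_i=\frac{\sigma_{i1}+\sigma_{i2}}M,\quad p_i=\sigma_{i1}+\sigma_{i3},\quad q_i=\frac{\sum_j\sigma_{ij}-M}{2M}.$$

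The sum of all $4r+1$ functions is the constant $(r+2)M-\frac12$. Hence $K$ is a simplex, and at its vertices all the functions lie in $\frac18\mathbb Z$. The coordinates (4) then lie in $\frac1{16M}\mathbb Z$.

*No integer points.* At an integer point of $K$, we have $M+2Mq_i=\sum_j\sigma_{ij}\ge-\frac32$, so $q_i\ge0$. The bound on $\sigma_0$ gives $\sum_iq_i<1$, so $q=0$. Next, $Mz_i=\sigma_{i1}+\sigma_{i2}$ and $M(1-z_i)=\sigma_{i3}+\sigma_{i4}$ are both at least $-\frac34$, so $z_i\in\{0,1\}$.

If $z_i=0$ then $|w_i|\le\frac38$, and if $z_i=1$ then $|w_i-p_i|\le\frac38$. As $w_i\in\frac12\mathbb Z$, we get $w_i=z_ip_i\in\mathbb Z$ for all $i$. This contradicts $\sum_iw_i\in\frac12+\mathbb Z$.

*Covering by splits.* Let

$$X=\{(z,p,0,w):\ z\in\{0,1\}^r,\ p\in\{0,\dots,M\}^r,\ w_i=z_ip_i\text{ for all }i\}.$$

All the functions $\sigma$ are non-negative on $X$, so $X\subset\operatorname{int}K$.

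Consider a split $0<\pi<1$, and let $\kappa$ be the coefficient in $\pi$ of the last coordinate in (4). When $\pi$ is written in the variables $z,p,q,w$, the coefficient $\kappa_i$ of each $w_i$ is an integer with the same parity as $\kappa$. On $X$, the values of $\pi$ lie in $\kappa/2+\mathbb Z$. If $\kappa$ is even, the split therefore misses $X$.

If $\kappa$ is odd, then every $\kappa_i$ is non-zero, and the points of $X$ in the split satisfy $\pi=\frac12$. For fixed $z$, this is a linear equation in $p$ with coefficients $\kappa_iz_i+\nu_i$, where $\nu_i$ is the coefficient of $p_i$ in $\pi$. These coefficients all vanish for at most one $z$. For any other $z$, the equation holds for at most a fraction $1/(M+1)$ of the vectors $p$. So each split contains a fraction at most

$$2^{-r}+\frac1{M+1}<2^{1-r}$$

of $X$, and $2^{r-1}$ splits cannot cover $X$.

*$K$ is blocked.* Each function $\sigma$ equals $-\frac12$ at some integer point where all the others are non-negative. To find this point, set all variables to zero except those of one index $i$, which are chosen as follows.

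| Function | $z_i$ | $p_i$ | $q_i$ | $w_i$ |
|---|---|---|---|---|
| $\sigma_{i1}$ | 0 | 1 | 0 | $-1/2$ |
| $\sigma_{i2}$ | 0 | 1 | 0 | $1/2$ |
| $\sigma_{i3}$ | 1 | 1 | 0 | $3/2$ |
| $\sigma_{i4}$ | 1 | 1 | 0 | $1/2$ |
| $\sigma_0$ | 1 | 1 | 1 | $1/2$ |

Given $v\ne0$, select the function whose derivative along $v$ is largest in absolute value. Start at its integer point and move along $v$ or $-v$ until this function has increased by $\frac14$. All the functions are then at least $-\frac14$, so the point reached is in $\operatorname{int}K$.

*Covering radius.* A translate of $4K$ has the form

$$\Big\{\sigma_{ij}\ge a_{ij}\text{ for all }i,j,\quad \sum_{i,j}(\sigma_{ij}-a_{ij})\le4W\Big\},$$

where $W=(r+2)M-\frac12+\frac38(4r+1)>rM$. Choose $w_1\in\frac12+\mathbb Z$ and $w_2,\dots,w_r\in\mathbb Z$ with $\sigma_{i1}-a_{i1}\in[0,1)$. Then choose integers $z_i,p_i,q_i$, in this order, so that $\sigma_{ij}-a_{ij}$ lies in $[0,M)$, $[0,1)$ and $[0,2M)$ for $j=2,3,4$, respectively. The total excess is less than $r(3M+2)\le4rM$. Hence the translate contains an integer point. ∎

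**Theorem 3.5.** *For every $n\ge3$ there is a blocked lattice join $\Delta_n\subset\mathbb R^n$ whose interior contains a finite set $X_n$ that is not covered by any $t\le2^{n/4}/n$ splits.*

*Proof.* For $3\le n\le15$, we have $2^{n/4}/n<1$. Apply Lemma 3.2 with $k=1$ to the triangle of Lemma 3.3, and let $X_n$ consist of any interior point.

For $n\ge16$, let $r$ be the largest integer with $4r+\lceil\log_2(r+4)\rceil+1\le n$. Lemma 3.2 applies to $K$ with $k=r+4$, since $\mu(K)\le4<2^{\lceil k/2\rceil}$. Put $X_n=X\times\{0\}$. A split of $\mathbb R^n$ restricts to a possibly empty split of $\mathbb R^{4r}\times\{0\}$, so $2^{r-1}$ splits cannot cover $X_n$.

By the maximality of $r$, we have $4r\ge n-4-\lceil\log_2(r+5)\rceil>n-5-\log_2n$. Therefore

$$4(r-1)>n-9-\log_2n>n-4\log_2n,$$

which gives $2^{r-1}>2^{n/4}/n$. ∎

## 4 The rank of unit facets

As $\mathcal D_n$ is infinite, we need its members to meet $\Delta_n$ at a uniform distance from the boundary.

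**Lemma 4.1.** *For $n\ge3$, there is a compact set $Z\subset\operatorname{int}\Delta_n$ that meets every $D\in\mathcal D_n$.*

*Proof.* For each unit vector $v$ there are $z\in\mathbb Z^n$ and $s\in\mathbb R$ with $z+sv\in\operatorname{int}\Delta_n$. Choose a closed ball around this point inside $\operatorname{int}\Delta_n$. Its interior contains $z+sv'$ for all $v'$ near $v$. By compactness of the unit sphere, finitely many such balls serve all directions. Let $Z$ be the convex hull of these balls and $X_n$. Then

$$(\mathbb Z^n+\mathbb Rv)\cap\operatorname{int}Z\ne\emptyset\qquad\text{for all }v\ne0.\tag{5}$$

A set of type (a) contains $\mathbb Z^n+\mathbb Rv$ for any non-zero $v\in\ker\Pi$, so it meets $Z$. A set of type (c) meets $X_n\subseteq Z$.

Suppose that a set of type (b) misses $Z$. Separating each of its non-empty terms from $Z$ gives an open set

$$O=\{y:\ \ell_iy<\delta_i,\ i=1,\dots,t\},\qquad t\le n,$$

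that contains $\operatorname{int}Z$ and no integer point. There is a $v\ne0$ with $\ell_iv\le0$ for all $i$: either the $\ell_i$ have a common non-zero null vector, or they form a basis and we can solve $\ell_iv=-1$.

By (5), $z+s_0v\in O$ for some $z\in\mathbb Z^n$ and $s_0\in\mathbb R$. Hence, for some $\epsilon>0$, the set $O$ contains the $\epsilon$-ball around $z+sv$ for every $s\ge s_0$. By Dirichlet's approximation theorem, $sv$ is within $\epsilon$ of $\mathbb Z^n$ for arbitrarily large $s$. So $O$ contains an integer point, a contradiction. ∎

**Lemma 4.2.** *Let $n\ge3$, let $g$ be affine, and put $h=g-\tau$. Let $Y\subset\mathbb R^n_+$ be equivalent to $\Delta_n$. Suppose that $g,h>0$ on $\operatorname{int}Y$, and that $\min\{g,h\}=0$ and $g\le U$ at each vertex of $Y$. Then every set $P^k$ in (1) contains a point with $ex<g(y)$.*

*Proof.* The family $\mathcal D_n$ is invariant under unimodular maps. So Lemma 4.1 gives a compact set $Z\subset\operatorname{int}Y$ that meets all its members. Consider the affine map

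$$p(y,\epsilon)=\Big(\frac{g(y)-\epsilon}{U}\,u,\ y\Big).$$

The point $p(y,\epsilon)$ violates $ex\ge g(y)$ by $\epsilon$. We have $p(y,0)\in S$ at the vertices of $Y$, and hence $p(y,0)\in\operatorname{conv}(S)$ for all $y\in Y$.

Let $\epsilon_0>0$ be the minimum of $\min\{g,h\}$ on $Z$. Since $Z$ is compact and lies in $\operatorname{int}Y$, there is a $\rho\in(0,1)$ such that

$$y+\frac{\rho}{1-\rho}(y-y')\in Y\qquad\text{for all }y,y'\in Z.\tag{6}$$

We claim that $p(y,\rho^k\epsilon_0)\in P^k$ for all $y\in Z$. For $k=0$ this holds because $\max\{0,\tau\}\le g-\epsilon_0\le U$ on $Z$.

Assume the claim for $k$, and let $y\in Z$ and $D\in\mathcal D_n$. Choose $y'\in Z\cap D$, and let $y''$ be the point in (6). Then

$$p(y,\rho^{k+1}\epsilon_0)=\rho\,p(y',\rho^k\epsilon_0)+(1-\rho)\,p(y'',0).$$

The set $P^k\cap(\mathbb R^m\times D)$ contains both $p(y',\rho^k\epsilon_0)$ and $S$. Its convex hull therefore contains the point on the left. That point does not depend on $D$, so it lies in $P^{k+1}$. ∎

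**Theorem 4.3.** *Fix $n\ge3$ and $m\ge1$. For almost every $S$, in the random model of Section 1, $\operatorname{conv}(S)$ has a facet-defining inequality $ex+\gamma y\ge\beta$ with the following properties.*

*(i) It is not valid after any finite number of rounds of $(n-1)$-dimensional lattice cuts, cuts from $n$-term disjunctions covering $\mathbb Z^n$, and $t$-branch split cuts with $t\le2^{n/4}/n$, used together as in (1).*

*(ii) It is a disjunctive cut for $S_{LP}$ from one disjunction with $n+1$ terms covering $\mathbb Z^n$.*

*Proof.* Apply Theorem 2.5 to the lattice join $\Delta_n$ of Theorem 3.5. Lemma 2.2(ii) gives the facet. Lemma 2.2(i) supplies the hypotheses of Lemma 4.2, which proves (i). Part (ii) is Lemma 2.2(iii). ∎

We finish with a converse to [8, Theorem 2.11]. Theorem 4.3 shows that for $k=1$ and $n\ge3$ its bound is within two of the best possible, even if any finite number of rounds is allowed.

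**Proposition 4.4.** *Let $\alpha x+\gamma y\ge\beta$ be valid for $S$, where $\alpha\ge0$ has $k$ distinct non-zero entries. Then it is a disjunctive cut for a disjunction with at most $n+k+2$ terms covering $\mathbb Z^n$.*

*Proof.* For $s\le U$, let $F(s)=\min\{\alpha x:0\le x\le u,\ ex\ge s\}$. Filling the variables in order of increasing $\alpha_i$ shows that $F$ is the maximum of $k+1$ affine functions $F_0,\dots,F_k$. As the data are rational, there is an $\epsilon>0$ such that no integer $y$ has $U<\tau(y)<U+\epsilon$. Take the terms

$$y_j\le-1\quad(1\le j\le n),\qquad \tau(y)\ge U+\epsilon,\qquad F_i(\tau(y))+\gamma y\ge\beta\quad(0\le i\le k).$$

An integer $y$ outside the first $n+1$ terms extends to a point of $S$ with $\alpha x=F(\tau(y))$, so it lies in one of the remaining terms. The first $n+1$ terms miss $S_{LP}$. On the others the inequality holds, because $\alpha x\ge F(\tau(y))$ on $S_{LP}$. ∎

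## 5 Concluding Remarks

In Theorem 4.3 the dimension is fixed before the data grow, and the proof gives no rate of convergence. The obstruction does occur with modest data when $n=3$.

**Proposition 5.1.** *For the set*

$$S=\{(x,y)\in\mathbb R\times\mathbb Z^3_+:\ x+5y_1+23y_2+108y_3\ge326,\ 0\le x\le3\},$$

*the inequality $x+2y_1+9y_2+42y_3\ge128$ defines a facet. It cannot be obtained in finitely many rounds of 2-dimensional lattice cuts and cuts from 3-term disjunctions covering $\mathbb Z^3$.*

*Proof.* Here $g=128-2y_1-9y_2-42y_3$ and $h=3y_1+14y_2+66y_3-198$, so

$$11g+7h=22-y_1-y_2.$$

A violating point of $S$ would have $g,h\ge1$. This forces $g=h=1$ and $y_1+y_2=4$. Then $2y_1+9y_2$ lies between 8 and 36 and is congruent to 1 modulo 42, which is impossible. So the inequality is valid.

It is tight at the affinely independent points $(x;y)=(2;0,0,3)$, $(0;1,0,3)$, $(0;22,0,2)$ and $(0;1,14,0)$ of $S$, so it defines a facet. At these points $(g,h)$ equals $(2,0)$, $(0,3)$, $(0,0)$ and $(0,1)$. The unimodular map

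$$y\mapsto(129-2y_1-9y_2-43y_3,\ \ y_1+5y_2+23y_3-69,\ \ 127-2y_1-9y_2-42y_3)$$

sends their $y$-parts to $(0,0,1)$, $(-2,1,-1)$, $(-1,-1,-1)$ and $(1,2,-1)$. These are the vertices of $\Delta_3$, so Lemma 4.2 applies. ∎

As in [8], our disjunctions involve only $y$ and must cover all of $\mathbb Z^n$. The second requirement matters for the count of terms: the two terms $g\le0$ and $h\le0$ in Lemma 2.2 already cover $\mathbb Z^n_+$.

Lemma 3.4 also has a consequence for branch-and-bound. The simplex $K$ has $4r+1$ constraints with $O(r)$-bit coefficients. Any proof by split branching that it has no integer point needs more than $2^{r-1}$ branchings, since a point of $X$ outside all the splits would survive to a leaf. This example uses general integer variables. For lower bounds with binary variables, see Dadush and Tiwari [4] and Gläser and Pfetsch [12].

We leave two questions. How many branches do unit facets need for finite rank? We do not claim that the exponent $n/4$ is optimal. And for $k\ge2$, which empty polytopes with $n+k$ vertices arise from facets with $k$ distinct non-zero continuous coefficients?

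## References

[1] A. Basu, G. Cornuéjols, F. Margot, Intersection cuts with infinite split rank, Mathematics of Operations Research 37 (2012) 21–40.

[2] A. Bhardwaj, V. Narayanan, Split cuts in fixed integer dimensions, arXiv:2611.02169, 2026.

[3] W. Cook, R. Kannan, A. Schrijver, Chvátal closures for mixed integer programming problems, Mathematical Programming 47 (1990) 155–174.

[4] D. Dadush, S. Tiwari, On the complexity of branching proofs, Computational Complexity Conference, 2020.

[5] S. Dash, N.B. Dobbs, O. Günlük, T.J. Nowicki, G.M. Świrszcz, Lattice-free sets, multi-branch split disjunctions, and mixed-integer programming, Mathematical Programming 145 (2014) 483–508.

[6] S. Dash, O. Günlük, On $t$-branch split cuts for mixed-integer programs, Mathematical Programming 141 (2013) 591–599.

[7] S. Dash, O. Günlük, D.A. Morán, Lattice closures of polyhedra, Mathematical Programming 181 (2020) 119–147.

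[8] S. Dash, O. Günlük, L.A. Wolsey, The continuous knapsack set, Mathematical Programming 155 (2016) 471–496. Statement numbers refer to the version of December 18, 2014.

[9] S.G. Dani, Divergent trajectories of flows on homogeneous spaces and Diophantine approximation, Journal für die reine und angewandte Mathematik 359 (1985) 55–89.

[10] A. Del Pia, On the rank of disjunctive cuts, Mathematics of Operations Research 37 (2012) 372–378.

[11] S.S. Dey, Q. Louveaux, Split rank of triangle and quadrilateral inequalities, Mathematics of Operations Research 36 (2011) 432–461.

[12] M. Gläser, M.E. Pfetsch, Sub-exponential lower bounds for branch-and-bound with general disjunctions via interpolation, ACM-SIAM Symposium on Discrete Algorithms, 2024.

[13] O.N. Karpenkov, Completely empty pyramids on integer lattices and two-dimensional faces of multidimensional continued fractions, arXiv:math/0510482.

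[14] M.L. Kontsevich, Yu.M. Suhov, Statistics of Klein polyhedra and multidimensional continued fractions, American Mathematical Society Translations (2) 197 (1999) 9–27.

[15] Y. Li, J.-P.P. Richard, Cook, Kannan and Schrijver's example revisited, Discrete Optimization 5 (2008) 724–734.

[16] J. Marklof, The asymptotic distribution of Frobenius numbers, Inventiones Mathematicae 181 (2010) 179–207.

[17] G.P. McCormick, Computability of global solutions to factorable nonconvex programs: Part I, Mathematical Programming 10 (1976) 147–175.

[18] C.C. Moore, Ergodicity of flows on homogeneous spaces, American Journal of Mathematics 88 (1966) 154–178.
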